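\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}_q}

\begin{document}
\title{Deep Learning and the Cost of Feature Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel introduced three hierarchical generative models on a $d$-ary tree with $n=d^h$ leaves, in which each letter is copied with probability $\lam$. His positive theorem states that all three can be learned from representations of length $O(\log n)$ if $d\lam^2>1$, or if $d\lam>1+\eps$ and the alphabet is large.

We show that neither condition suffices for the model with interacting features. The obstruction applies to every algorithm and every wiring. For the perfect shuffle wiring with the gate $(a,b)\mapsto(a+b,a-b)$ and a large alphabet, we find the correct threshold, which tends to $d\lam=2.455\ldots$ as $d$ grows. Above it, length $O(\log n)$ suffices for an efficient algorithm. Below it, the length needed to label better than a random guess is $\exp(\Theta(2^{h/2}))$, which is exponential in a power of $n$.

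The proofs compare the model to an AND-OR tree, by erasures in one direction and by verification decoding in the other.
\end{abstract}

\section{Introduction}
We refer the reader to \cite{Mos16} for the motivation behind hierarchical generative models. In that paper Mossel separates deep algorithms from shallow and local ones for data that evolves down a tree. He considers three models. In the first two, the letters of a representation evolve independently. In the third, the feature interaction model (FIM), the letters are rewired at each level and then combined in pairs by an invertible gate. This is the model closest to a neural network.

Theorem 4.3 of \cite{Mos16} gives the same guarantee for all three models. It suggests that an invertible interaction costs the learner nothing. We ask how far such a guarantee can go, and find the following.
\begin{itemize}
\item The FIM case of that theorem is false, under each of its two alternative hypotheses. It fails for every wiring, even when all edges use one linear gate that the learner knows.
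\item For the perfect shuffle wiring, the condition $d\lam>1$ must be replaced by $d\lam>2.455\ldots$, and this constant is sharp for large $d$.
\item Below the threshold, no polynomial length suffices for the shuffle. We determine the required length up to a constant in the exponent.
\end{itemize}
The results of \cite{Mos16} for the first two models are not affected.

\subsection{Related Work}
When letters evolve independently, the length needed to recover a balanced tree changes from logarithmic to polynomial as the noise grows \cite{Mos03,Mos04,MRS11}, and polynomial length is always enough \cite{ESSW99}. The condition $d\lam>1$ comes from \cite{Mos01}. We take from these works the plan of building the tree level by level, and the idea of deriving lower bounds from the loss of information about ancestors.

Later lower bounds motivated by \cite{Mos16} concern restricted algorithms, such as circuits \cite{MMS20} and low-degree polynomials \cite{KM22,HM25}. Recent learning guarantees \cite{Dan26,RDKL26} concern other hierarchical models. We know of no earlier work on the information theoretic threshold of the FIM with nontrivial gates.

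Several of our tools are borrowed. The comparison with erasure channels is due to Polyanskiy and Wu \cite{PW20}. Accepting a symbol when two computations of it agree is the verification decoding of Luby and Mitzenmacher \cite{LM05}. List versions of it reach the erasure threshold of LDPC codes over large alphabets \cite{SW04,ZP11}. We need to control false verifications over unboundedly many levels with a fixed alphabet, and do so by a count in the style of Toom \cite{Too80}. The AND-OR recursion is standard \cite{LMS98}, and $2.455\ldots$ is also the mean degree at which a random $3$-uniform hypergraph acquires a $2$-core \cite{Mol05}. Counting active gates is familiar from block cipher design \cite{DR01}.

\section{The Feature Interaction Model}

\subsection{The tree and the representations}
Let $T$ be the $d$-ary tree with $h$ levels and $n=d^h$ leaves. The \emph{height} of a vertex is its distance from the leaves. Each vertex $v$ has a representation $R(v)$, a word of even length $k$ over an alphabet of size $q$. The word at the root is arbitrary.

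In the FIM, a child is generated from its parent in three steps. Each letter is independently kept with probability $\lam\in(0,1)$ and otherwise resampled uniformly. The positions are then permuted by a known \emph{wiring}, which may depend on the level. Finally a bijection, the \emph{gate}, is applied to each consecutive pair of letters.

\subsection{Mixing gates}
Throughout, $q\ge3$ is a prime power and the alphabet is $\F$. Every edge uses the same gate, an invertible $2\times2$ matrix $A$ with no zero entry. We call such a gate \emph{mixing}. For odd $q$ an example is $(a,b)\mapsto(a+b,a-b)$. The inverse of a mixing gate is mixing, and
\begin{equation}\label{eq:mix}
\text{for every nonzero } z\in\F^2,\text{ at most one of the four entries of }(z,zA)\text{ is zero.}
\end{equation}
If $u$ has height $j$ and $w$ is a child of $u$, then
\begin{equation}\label{eq:model}
R(w)=G_j\big(R(u)+Z_w\big),
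\end{equation}
where $G_j$ is the matrix of the wiring followed by the gates. The noise letters $Z_{w,i}$ are independent. With probability $\lam$ we call $(w,i)$ \emph{open} and set $Z_{w,i}=0$. Otherwise it is \emph{closed} and $Z_{w,i}$ is uniform.

\subsection{Sites, links and paths}
A \emph{site} $(u,i)$ is a position in the word of a vertex. It has one \emph{link} $(w,i)$ for each child $w$, which leads to one of the $k/2$ gates on the edge from $u$ to $w$. Each gate has two input links and two output sites.

A \emph{path} goes from a site along a link to a gate, then to an output of that gate, and so on. The \emph{cone} of a site is the set of links on paths starting there. A site is an output of at most one gate. Therefore paths from different sites of the same height can first meet only at a gate, which they enter by different links.

\subsection{The shuffle}
In the \emph{shuffle} wiring, $k=2^m$ with $m\ge2$, positions are $m$-bit strings, and the wiring rotates the bits by one place. This satisfies the rewiring condition (1) of \cite{Mos16}. After renaming the positions at each height, $G_j$ applies $A$ to the pairs of positions that differ in bit $j \bmod m$. In particular, two paths that leave a gate by different outputs stay at different positions for the next $m-1$ levels.

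\subsection{The inference problem}
We use the instances $I(h_0,h_1)$ of \cite{Mos16}, where $h_0<h_1<h$ and $d\ge3$. The $d^{h_0}$ vertices at depth $h_0$ receive distinct labels in random order, and their descendants inherit them. Below each such vertex, two vertices at depth $h_1$ are chosen at random from different child subtrees. The leaves below the chosen vertices form the labeled data.

The learner receives the words of all the leaves, in random order, and the labels of the labeled data. Its \emph{accuracy} is the probability that it correctly labels a uniformly random unlabeled leaf. Guessing has accuracy $d^{-h_0}$. A learner that recovers $T$ can label every leaf correctly.

\section{Main Results}

\subsection{Main parameters}
The results are expressed through
\[
c_*=\min_{y>0}\frac{y}{(1-e^{-y})^2}=2.455\ldots,
\qquad
\eta=\frac{q\lam^2}{2+(q-2)\lam}\le\min\Big(\lam,\frac{q\lam^2}{2}\Big).
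\]
In all the statements, the algorithm knows $d$, $\lam$, the gate and the wiring.

\subsection{The power of deep learning above the threshold}
\begin{theorem}\label{thm:above}
Let $c>c_*$, $d\ge d_0(c)$, $\lam=c/d$ and $q\ge q_0(c,d)$. Consider any mixing gate and the shuffle wiring with $k\ge C(c,d)\log n$. There is a polynomial time algorithm that recovers $T$ with probability at least $1-1/n$.
\end{theorem}

\subsection{The weakness of all algorithms below the threshold}
\begin{theorem}\label{thm:all}
Let $0<c<c_*$, $d\ge d_0(c)$ and $d\eta\le c$. For every mixing gate, every wiring and every $k$, any algorithm has accuracy at most
\[
d^{-h_0}+C(c,d)\sqrt{k\ln q}\;d^{-(h-h_1)/5}.
\]
\end{theorem}

On $I(1,2)$, with $d$ and $q$ fixed, the accuracy is thus at most $1/d+o(1)$ for all $k\le n^{1/3}$. For large $d$ this covers the following two cases, each of which contradicts the FIM part of \cite[Theorem 4.3]{Mos16}:
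\begin{itemize}
\item $d\lam=2$, with $q$ an arbitrarily large prime;
\item $d\lam^2=3/2$ and $q=3$, where $d\eta\le 9/4$.
\end{itemize}
For the shuffle the lower bound is far stronger.

\begin{theorem}\label{thm:exp}
Let $0<c<c_*$, $d\ge d_0(c)$ and $d\eta\le c$. Consider any mixing gate and the shuffle wiring with $k\ge2^h$. There is $\gamma=\gamma(c)>0$ such that any algorithm has accuracy at most
\[
d^{-h_0}+4k\sqrt{\ln q}\,\exp\big(-\gamma\,2^{(h-h_1)/2}\big).
\]
Conversely, if $k\ge\exp(C(d,\lam)2^{h/2})$, then $T$ can be recovered with probability at least $1-1/n$.
\end{theorem}

Lengths $k<2^h$ are covered by Theorem~\ref{thm:all}, since $2^h\le n^{1/3}$ for $d\ge8$. So for the shuffle on $I(1,2)$, the required length jumps from $O(\log n)$ above $c_*$ to
\[
\exp\big(\Theta(2^{h/2})\big)=\exp\big(\Theta(n^{1/(2\log_2 d)})\big)
\]
below it.

\section{Proof Ideas}
Suppose we were told which links are open, and let $\lam=c/d$ with $d$ large. Without interaction, a letter is known if an open link leads to a known letter. The fraction of known letters then follows the map $x\mapsto1-e^{-cx}$, which has a positive fixed point when $c>1$.

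To recover one input of a mixing gate we need both of its outputs. The map becomes
\begin{equation}\label{eq:andor}
x\mapsto 1-e^{-cx^2}.
\end{equation}
Substituting $y=cx^2$ shows that it has a positive fixed point exactly when $c\ge c_*$. This is the effect missed in \cite{Mos16}. The argument there relies on an ancestral reconstruction result (Proposition 7.1) for a single letter passed down several levels. With mixing gates, a single letter does not evolve in that way.

For the lower bounds we must show that knowing combinations of letters does not help. Such knowledge is created only at gates with two open inputs, which are rare. In the shuffle, a combination that reaches the root must also involve about $2^{h/2}$ gates.

For the upper bound we must manage without knowing the open links. We accept a letter when two computations through different children agree. The accepted letters on one level are too sparse to restart \eqref{eq:andor}, so a computation may reach down a bounded number of levels. Mistakes die out because each one needs either a coincidence or two earlier mistakes.

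\section{Discussion}

\subsection{Other gates}
Theorem~\ref{thm:all} shows that a guarantee for the whole FIM under a condition $d\lam>c$ must have $c\ge c_*$. Theorem~\ref{thm:above} attains this constant for a known mixing gate and the shuffle. It does not restore the theorem of \cite{Mos16} in full generality.

\begin{problem}
Let $d\lam>c_*$ and let $q$ be large. Does length $O(\log n)$ suffice for every wiring and all gates, including nonlinear gates that are unknown and vary from edge to edge?
\end{problem}

\subsection{Small degrees and alphabets}
Our threshold is sharp only as $d\to\infty$ with $q$ large in terms of $d$, and we have not optimized $d_0$ or $q_0$. For small $d$, gates with two open inputs are common and \eqref{eq:andor} no longer describes the model. For $q=2$ there is no mixing gate. We do not know the threshold in these cases.

\section{The power of deep learning above the threshold: proofs}
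In this section $c>c_*$, $\lam=c/d$, and the wiring is the shuffle. Until the last subsection, all objects are defined on the true tree.

\subsection{Anchors}
Fix an integer $r$, to be chosen below. We give each site a \emph{rank} in $\{0,\dots,r-1,\infty\}$ that depends only on which links are open. Sites of leaves have rank $0$. A link is \emph{useful} if it is open and both outputs of its gate have finite rank. Its \emph{cost} is one plus the larger of these two ranks. A site of a non-leaf has
\begin{itemize}
\item rank $0$ if it has at least two useful links;
\item rank $t$ if it has exactly one useful link, and that link has cost $t\le r-1$;
\item rank $\infty$ otherwise.
\end{itemize}
Sites of rank $0$ are \emph{anchors}. Lowering the ranks at the children cannot raise a rank at the parent.

\begin{lemma}\label{lem:anchors}
There are $r=r(c)$ and $\alpha>0$ such that, for $d\ge d_0(c)$, the anchors of each vertex stochastically contain a set that includes each position independently with probability $\alpha$.
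\end{lemma}

\begin{proof}
Let $y_*$ attain the minimum defining $c_*$, and put $x_*=1-e^{-y_*}$. Then $c_*x_*^2=y_*$, and differentiation gives $x_*=2y_*e^{-y_*}$. Let
\[
F(y,\mu)=1-(1+y-\mu)e^{-y}.
\]
This function increases in $\mu$, and strictly increases in $y$ on $y\ge\mu$. Put $a_{-1}=0$ and
\[
a_t=F(y_*,c_*a_{t-1}^2)=\frac{x_*}{2}+\frac{a_{t-1}^2}{2x_*}.
\]
The sequence $a_t$ increases strictly to $x_*$. Choose $r$ with $ca_{r-1}^2>y_*$, and set $\alpha=a_0$. Let $\nu$ be the law on ranks with $\nu(\{0,\dots,t\})=a_t$ for $t<r$.

We prove by induction on the height that the rank vector of a vertex is stochastically at most $\nu^{\otimes k}$. This holds at the leaves. For the inductive step, the children's subtrees are independent and the rule is monotone, so we may assume that all ranks at the children are i.i.d.\ with law $\nu$. The sites of the parent form pairs that feed the same gates, and different pairs are then independent. It suffices to treat one pair.

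A given child has both links of the pair open with probability $c^2/d^2$. Hence, as $d\to\infty$, the numbers of useful links of each cost at the two sites converge to independent Poisson variables. At each site the mean number with cost at most $t$ is $ca_{t-1}^2$. The pair of ranks therefore converges in law to $\nu'\otimes\nu'$, where for $t<r$,
\[
\nu'(\{0,\dots,t\})=F(ca_{r-1}^2,ca_{t-1}^2)\ge F(ca_{r-1}^2,c_*a_{t-1}^2)>a_t .
\]
So for some $\eps>0$, the law $\nu'$ is stochastically at most the law obtained from $\nu$ by moving mass $\eps$ from $\infty$ to $0$.

A nonempty proper decreasing set of pairs contains $(0,0)$ and omits $(\infty,\infty)$. Its mass under $\nu'\otimes\nu'$ thus exceeds its mass under $\nu\otimes\nu$ by at least $\eps^2$. There are finitely many such sets, so for large $d$ the law of the pair is stochastically at most $\nu\otimes\nu$.
\end{proof}

\subsection{Ancestral reconstruction}
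Put $L=2r$ and take the constant in Theorem~\ref{thm:above} large enough that $m\ge L$. Working upwards, we \emph{mark} some sites with a value. Sites of leaves are marked with their observed letters.

A \emph{derivation} of a site chooses one of its links. At each of the two outputs of the gate, it either \emph{stops}, which is allowed only at a marked site, or continues with a derivation of that output. Its \emph{depth} is the largest number of links on one of its paths. Its \emph{value} is computed from the marks at the stops by inverting the gates, as if there were no noise. Its \emph{shape} is the choice of links and stops, without the requirement that the stops be marked.

A value is \emph{confirmed} at a site if it is the value of two derivations of depth at most $L$ that begin at different children. If exactly one value is confirmed, the site is marked with it.

The \emph{error} of a mark or derivation is its value minus the true letter. The links of a derivation are distinct because $m\ge L$. By \eqref{eq:model}, its error is
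\begin{equation}\label{eq:error}
\sum_{\text{links }e}\kappa_eZ_e+\sum_{\text{stops }y}\kappa_y\,\mathrm{error}(y),
\end{equation}
where the coefficients are products of entries of $A^{-1}$ and so are nonzero. By induction, whether a site is marked, and the error of its mark, depend only on the noise in its cone.

There is an \emph{accident} at a site if some value is confirmed there by a pair of derivations that uses a closed link.

\begin{lemma}\label{lem:accidents}
Let $\eps>0$ and $q\ge q_0(\eps,d,L)$. Conditionally on which links are open, any set $W$ of sites consists entirely of accidents with probability at most $\eps^{|W|}$.
\end{lemma}

\begin{proof}
For each $x\in W$ fix a pair of shapes of depth at most $L$ that begin at different children and use a closed link. Let $e_x$ be such a link. There are at most $N^{|W|}$ choices, where $N=N(d,L)$. Let $E_x$ be the event that all stops of the two shapes are marked and their errors agree. It depends only on the noise in the cone of $x$.

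No stop of either shape has $e_x$ in its cone. This is clear for stops below $e_x$ and for stops of the other shape. For any remaining stop, the paths to it and to $e_x$ leave some gate by different outputs, and cannot meet again within $L$ levels. By \eqref{eq:error}, the event $E_x$ therefore has probability at most $1/q$ given all the noise except $Z_{e_x}$.

Now repeatedly select a highest remaining site $x$ of $W$, and discard all remaining sites whose cones contain $e_x$. These lie at most $L-1$ levels above the site where $e_x$ starts, so there are fewer than $2^L$ of them, including $x$. We obtain sites $x_1,\dots,x_s$ with $s\ge2^{-L}|W|$, such that $E_{x_b}$ does not depend on $Z_{e_{x_a}}$ for $b>a$. Integrating out these noise letters in order bounds the probability of $\bigcap_aE_{x_a}$ by $q^{-s}$. The union bound gives $(Nq^{-2^{-L}})^{|W|}$.
\end{proof}

A site of a non-leaf is \emph{faulty} if a wrong value is confirmed there, or if it is an anchor and its true value is not confirmed. Sites of leaves are never faulty. Thus wrongly marked sites are faulty, and anchors that are not faulty are correctly marked.

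A \emph{fork} at $x$ is a pair of open paths from $x$, each with at most $L$ links, that coincide up to some site and then continue to different children.

\begin{lemma}\label{lem:fork}
A faulty site with no accident has a fork whose two endpoints are faulty.
\end{lemma}

\begin{proof}
Suppose a wrong value is confirmed at $x$. Both confirming derivations are open, so by \eqref{eq:error} each has a wrongly marked stop. The paths to these stops form a fork.

Suppose instead that $x$ is an anchor whose true value is not confirmed. Each useful link $e$ begins an open shape $D_e$ of depth at most $r$ whose stops are anchors: continue along the unique useful link at every site of positive rank. Call a non-leaf anchor \emph{blocked} if $D_e$ has a faulty stop for each of its useful links $e$.

Take two useful links $e_1,e_2$ of $x$. If no stop of $D_{e_1}$ or $D_{e_2}$ were blocked, we could extend each non-leaf stop by a shape $D_e$ with correctly marked stops. This would give two open derivations of depth at most $2r$ that confirm the true value. So some stop $y$ is blocked. The path from $x$ to $y$, continued through two useful links of $y$ to faulty stops, is a fork.
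\end{proof}

\begin{lemma}\label{lem:faults}
Let $\delta>0$, $d\ge d_0(c,\delta)$ and $q\ge q_0(c,\delta,d)$. Any set $W$ of sites of one vertex is entirely faulty with probability at most $\delta^{|W|}$.
\end{lemma}

\begin{proof}
Suppose $W$ is nonempty and entirely faulty. Starting from each $x\in W$, apply Lemma~\ref{lem:fork} repeatedly until every branch ends at an accident. This gives a tree of open paths. Its branches never meet, since they separate into different subtrees of $T$.

Process these trees in a fixed order. Whenever a branch enters a gate used by an earlier processed tree, cut it just after the entering link, and call that link a \emph{collision}. Paths from different sites of $W$ first meet at a gate, so the pruned trees share no site or link. Their ends are accidents and collisions. Let $s\ge|W|$ be the total number of ends.

There are $s-|W|$ forks that reach their point of separation, and at most $s$ that are cut before it. The forest therefore has at most $3Ls$ links. Traverse it depth first. At each site record whether $0$, $1$ or $2$ links leave it. At each link record whether it is a collision or continues to the first or second output. These records form a prefix-free family of ternary words of length at most $7Ls$, so there are at most $3^{7Ls}$ of them.

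To determine the forest it remains to name the child for each link. An ordinary link has at most $d$ choices. A collision has at most $2$, because the other input site of its gate lies on one earlier tree, which leaves that site by at most two links.

Each link is open with probability $\lam$, and $d\lam=c>1$. By Lemma~\ref{lem:accidents}, the probability that such a forest exists is at most
\[
\sum_{s\ge|W|}\big(3^{7L}c^{3L}\max(\eps,2\lam)\big)^s .
\]
This is at most $\delta^{|W|}$ once $\eps$ and $\lam$ are small enough.
\end{proof}

\subsection{Reconstructing the tree}
\begin{proof}[Proof of Theorem~\ref{thm:above}]
Choose $\delta$ with $2\delta^{\alpha^4/16}\le e^{-1}$. By Lemma~\ref{lem:faults} and a union bound over subsets, a given vertex has at most $\alpha^4k/16$ faulty sites, except with probability $e^{-k}$.

Let $w$ be a child of $u$. If both outputs of the gate of the link $(w,i)$ are marked, inverting that gate gives a value
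\[
b_w(i)=R(u)_i+Z_{w,i}+e_w(i).
\]
It can be computed from the subtree of $w$. Whether it is defined, and the term $e_w(i)$, depend only on the noise below $w$. For distinct $w,w'$ of the same height, let their \emph{score} be the number of $i$ for which $b_w(i)$ and $b_{w'}(i)$ are defined and equal. The estimates below follow from Hoeffding's inequality and fail with probability $e^{-\Omega(k)}$, with constants depending on $c$ and $d$.

Suppose $w,w'$ are siblings. By Lemma~\ref{lem:anchors}, for at least $3\alpha^4k/4$ positions $i$ all four relevant outputs are anchors. A faulty site spoils two positions, so at least $\alpha^4k/2$ positions have $e_w(i)=e_{w'}(i)=0$. At each of these, independently, both links are open with probability $\lam^2$. The score is therefore at least $\alpha^4\lam^2k/3$.

Suppose they are not siblings. Then $u$ is not the root. Condition on the root word and on all noise except that on the edges into $u$, $w$ and $w'$. Agreement at $i$ requires a linear equation in $Z_{w,i}$, $Z_{w',i}$ and the two noise letters entering the gate that outputs $(u,i)$. All four coefficients are nonzero, so it holds with probability at most $\lam^4+1/q$. For large $d$ and $q$ this is at most $\alpha^4\lam^2/6$. Positions output by different gates of the edge into $u$ are conditionally independent. The score is therefore less than $\alpha^4\lam^2k/3$.

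For $k\ge C\log n$, these conclusions hold for all pairs with probability at least $1-1/n$. The algorithm starts at the leaves, groups siblings by their scores, marks the sites of the new parents, and repeats. By induction it recovers each level correctly. Each site has a bounded number of derivations, so the running time is polynomial.
\end{proof}

\section{The limited power of all algorithms}
Let $P_x$ be the law of the leaf words below a vertex of height $j$ whose word is $x$. Put $\Delta_j=\max_{x,x'}d_{TV}(P_x,P_{x'})$.

\subsection{From labels to erasures}
\begin{lemma}\label{lem:swap}
Every algorithm has accuracy at most $d^{-h_0}+2\Delta_{h-h_1}$.
\end{lemma}

\begin{proof}
Condition on the labels and on the choice of labeled leaves. Let $u,u'$ be vertices at depth $h_1$ whose leaves are unlabeled. Let $p_u(\ell)$ be the probability that a random leaf below $u$ is given the label $\ell$.

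Exchanging the arrays of leaf words below $u$ and $u'$ leaves the multiset of data unchanged. Given all words at depth $h_1$, it changes the joint law of the arrays by at most $2\Delta_{h-h_1}$ in total variation. Hence $p_u(\ell)\le p_{u'}(\ell)+2\Delta_{h-h_1}$. Fix $u'$, take $\ell$ to be the true label of $u$, and average over $u$. Each label occurs equally often, and $\sum_\ell p_{u'}(\ell)\le1$.
\end{proof}

We use the following result \cite[Theorem 3 and Remark 3]{PW20}. Let $X,S$ and $U=(U_e)$ be discrete random variables. Pass the $U_e$ independently through a channel that multiplies the KL divergence between any two inputs by at most $p$, and call the output $U'$. Then
\begin{equation}\label{eq:PW}
I(X;S,U')\le I(X;S,K,U_K),
\end{equation}
where $K$ is an independent random set containing each index independently with probability $p$.

For our noise we may take any $p\ge\eta$. This is known \cite{GP23}, and we recall the short argument. The KL and $\chi^2$ contraction coefficients of a channel coincide \cite{AG76}. Let $\mu$ and $\mu+\delta$ be two input laws, with divergence $\chi^2=\sum_a\delta_a^2/\mu_a$. Put $\beta=(1-\lam)/q$ and $t=\lam/(\lam+2\beta)$. By convexity of $1/x$, the output divergence is
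\[
\sum_a\frac{\lam^2\delta_a^2}{\lam\mu_a+\beta}\le\frac{\lam^2}{\lam+2\beta}\Big(t\chi^2+2(1-t)\|\delta\|_2^2\Big)\le\eta\chi^2 .
\]
The last step uses $2\|\delta\|_2^2\le\|\delta\|_1^2\le\chi^2$, which follows from $\sum_a\delta_a=0$ and Cauchy--Schwarz.

From now on $p=c/d\ge\eta$, and each link is independently \emph{kept} with probability $p$. Fix a vertex $u$ of height $j$. A \emph{flow} assigns a row vector $\xi_v\in\F^k$ to each vertex of its subtree, subject to two conditions at each $v$ of height $t\ge1$:
\begin{itemize}
\item $\xi_v=\sum_w\xi_wG_t$, where $w$ ranges over the children of $v$;
\item for each child $w$, $(\xi_wG_t)_i=0$ unless the link $(w,i)$ is kept.
\end{itemize}
We call $\xi_{v,i}$ the entry of the site $(v,i)$, and $(\xi_wG_t)_i$ the entry of the link $(w,i)$. Let $V_u$ be the space of vectors $\xi_u$ that occur in flows.

\begin{lemma}\label{lem:erasure}
$\Delta_j^2\le2\ln q\cdot\mathbb E\dim V_u$.
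\end{lemma}

\begin{proof}
Let $X=R(u)$ be uniform. By \eqref{eq:model}, the leaf words are $Y=BX+HZ$ for fixed matrices $B,H$. Let $U$ be an independent uniform vector indexed by the links, and put $S=BX-HU$. Since $Y=S+H(U+Z)$, inequality \eqref{eq:PW} gives
\[
I(X;Y)\le I(X;S,U+Z)\le I(X;S,K,U_K).
\]
For fixed $K$, both $X$ and $(S,U_K)$ are linear functions of the uniform vector $(X,U)$. Their mutual information is $\ln q$ times the dimension of the space of linear forms that each determines. That space is
\[
\{aB:\ aH\text{ vanishes outside }K\}.
\]
View $a$ as a choice of $\xi_v$ at the leaves, and extend it upwards by the first flow condition. Then $aB=\xi_u$, and $aH$ lists the link entries. So the space is $V_u$.

The laws $P_x$ are translates of each other by vectors that preserve their average $\bar P$. Hence $D(P_x\|\bar P)=I(X;Y)$ for every $x$. Pinsker's inequality and the triangle inequality give $\Delta_j^2\le2I(X;Y)$.
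\end{proof}

\subsection{Arbitrary wirings}
Call all sites of leaves \emph{exposed}. Any other site is exposed if it has a kept link to a gate such that either
\begin{itemize}
\item both outputs are exposed, or
\item the other input link is also kept and at least one output is exposed.
\end{itemize}
A non-leaf site with a nonzero entry in a flow has a link with a nonzero entry. By \eqref{eq:mix} and induction, every site with a nonzero entry is exposed.

Let $x_0=1$ and $x_{j+1}=1-e^{-cx_j^2}$. Since $c<c_*$, the sequence $x_j$ decreases to $0$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\theta_j$ be the largest probability that a site of height $j$ is exposed. Let $\psi_j$ be the largest probability that two distinct sites of one vertex of height $j$ are both exposed. Put $b=2dp^2=2c^2/d$. We claim that
\begin{equation}\label{eq:rec}
\theta_{j+1}\le1-(1-p\psi_j)^d+b\theta_j,
\qquad
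\psi_{j+1}\le\theta_{j+1}^2+b\theta_j .
\end{equation}
The two terms in the first bound correspond to the two ways of being exposed. For the second bound, exposures through different children are increasing events that occur disjointly. By the BK inequality \cite{BK85}, they contribute at most $\theta_{j+1}^2$. Exposure through a common child requires two specified kept links and one of two specified exposed outputs. It contributes at most $2dp^2\theta_j$.

By \eqref{eq:rec}, $\limsup_{d\to\infty}\theta_j\le x_j$ for each fixed $j$, uniformly over $k$ and the wiring. So there is $r=r(c)$ such that, for large $d$, we have $\theta_r,\theta_{r+1}\le1/12$ and $b\le1/16$. Since $c<3$, \eqref{eq:rec} also gives
\[
\theta_{j+2}\le3\theta_{j+1}^2+b\theta_{j+1}+3b\theta_j .
\]
Inductively, $\theta_{j+2}\le\frac12\max(\theta_j,\theta_{j+1})$ for $j\ge r$. After a number of levels depending only on $c$ and $d$, we therefore have $3\theta_{j+1}\le b$. From then on, $\theta_{j+2}\le5b\max(\theta_j,\theta_{j+1})$.

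It follows that $\theta_j\le C(5b)^{j/2}\le Cd^{-2j/5}$ for large $d$, with $C=C(c,d)$. The space $V_u$ is supported on exposed sites, so $\mathbb E\dim V_u\le k\theta_j$. Lemmas~\ref{lem:swap} and~\ref{lem:erasure} complete the proof.
\end{proof}

\subsection{The shuffle}
We now take the shuffle with $m\ge h$, so that different levels act on different bits. Write $|\sigma|$ for the number of nonzero entries of a vector $\sigma$. The first lemma is an uncertainty principle of the kind proved in \cite{DS89}.

\begin{lemma}\label{lem:unc}
If $\sigma\ne0$ and $r\le j\le h$, then $|\sigma|\cdot|\sigma G_{r+1}\cdots G_j|\ge2^{j-r}$.
\end{lemma}

\begin{proof}
Induct on $j-r$; the case $j=r$ is trivial. Split $\sigma$ into halves $\sigma_0,\sigma_1$ according to the bit on which $G_j$ acts. The earlier factors act on the halves separately, giving $\zeta_0,\zeta_1$. If only $\sigma_a$ is nonzero, the final vector has $2|\zeta_a|$ nonzero entries. If both halves are nonzero, it has at least $\max(|\zeta_0|,|\zeta_1|)$, so the product is at least $|\sigma_0||\zeta_0|+|\sigma_1||\zeta_1|$. In both cases the bound doubles.
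\end{proof}

\begin{lemma}\label{lem:joint}
For each $\eps>0$ there are $r$ and $d_0$, depending on $c$ and $\eps$, such that for $d\ge d_0$ any set $W$ of sites of height $r$ is entirely exposed with probability at most $\eps^{|W|}$.
\end{lemma}

\begin{proof}
Call a site \emph{special} if a kept path from it enters a gate with both input links kept. At height $r$ this has probability at most $\zeta=(c^2/d)\sum_{t<r}(2c)^t$. The sites of height $r$ fall into blocks of size $2^r$, and different blocks have disjoint cones. So when $\zeta\le1$, any $s$ given sites are all special with probability at most $\zeta^{s/2^r}$.

Call a site \emph{solid} if it belongs to a leaf or has a kept link to a gate with two solid outputs. The two outputs have disjoint cones. The probability $z_j$ of being solid at height $j$ thus satisfies $z_{j+1}=1-(1-pz_j^2)^d$, and $z_r\to x_r$ as $d\to\infty$.

By induction, an exposed site that is not special is solid. Kept paths from distinct non-special sites of the same height never meet, so their solidity is witnessed by disjoint sets of links. By the BK inequality, $s$ given sites of height $r$ are all exposed and non-special with probability at most $z_r^s$.

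At least half of $W$ is special, or at least half is not. A union bound over subsets of $W$ bounds the required probability by
\[
\Big(2\max\big(\zeta^{2^{-r}},z_r\big)^{1/2}\Big)^{|W|}.
\]
Choose first $r$ and then $d_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Choose $\eps\in(0,1)$ with $20ec\,\eps^{1/3}\le e^{-1}$. Take $r$ from Lemma~\ref{lem:joint}, and take $d$ large enough that also $p\le\eps$. Let $u$ have height $j>r$, and suppose some flow has $\xi_{u,i}\ne0$.

\emph{A large connected set.} Consider only the gates between heights $j$ and $r$. Two gates are adjacent if they touch a common site, so each has at most $4d$ neighbors. A gate is \emph{active} if its four entries are not all zero. Let $\Gamma$ be the connected component of active gates that touches $(u,i)$, and put $s=|\Gamma|$.

Between heights $r$ and $j$, set to zero the entries of all sites not touched by $\Gamma$. This makes every gate outside $\Gamma$ inactive and changes no gate in $\Gamma$. The flow conditions above height $r$ still hold, and $\xi_u$ is still nonzero.

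Let $\sigma$ be the sum of the vectors $\xi_v$ at height $r$. Then $\xi_u=\sigma G_{r+1}\cdots G_j$. Both $|\sigma|$ and $|\xi_u|$ are at most $2s$, so Lemma~\ref{lem:unc} gives
\[
s\ge s_0:=2^{(j-r)/2-1}.
\]

\emph{Its probability.} Let $s_1$ and $s_2$ count the gates of $\Gamma$ with one and with two nonzero input entries. Let $W$ be the set of sites of height $r$ with nonzero entries. All sites of $W$ are exposed.

By \eqref{eq:mix}, each gate counted by $s_1$ has two nonzero outputs. Each nonzero output belongs to $W$ or has a nonzero link into $\Gamma$. Hence $2s_1\le|W|+s_1+2s_2$, which implies $|W|+s_2\ge s/3$.

The $s+s_2$ nonzero links are kept. They lie above height $r$, so they are independent of the exposure of $W$. A given $\Gamma$ with a given pattern of nonzero entries is therefore possible with probability at most
\[
p^{s+s_2}\eps^{|W|}\le p^s\eps^{s/3}.
\]

\emph{The union bound.} A graph of maximum degree $D$ has at most $(eD)^{s-1}$ connected sets of size $s$ containing a given vertex. There are $dk/2$ gates in the top layer, and at most $5^s$ patterns by \eqref{eq:mix}. Thus
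\[
\mathbb P[V_u\ne0]\le k\sum_{s\ge s_0}\big(20ec\,\eps^{1/3}\big)^s\le2ke^{-s_0}.
\]
Since $\dim V_u\le k$, Lemma~\ref{lem:erasure} gives $\Delta_j\le2k\sqrt{\ln q}\,e^{-s_0/2}$. This bound is trivially true for $j\le r$ as well. Lemma~\ref{lem:swap} now proves the first statement, with $\gamma=2^{-r/2-2}$.

\emph{The converse.} Let $t=\lfloor h/2\rfloor$. Choose row vectors $\sigma_0,\dots,\sigma_h$ with $\sigma_j=\sigma_{j-1}G_j$ and $|\sigma_t|=1$. Then $|\sigma_j|=2^{|j-t|}$, so the sums $M_l=|\sigma_1|+\dots+|\sigma_l|$ increase strictly and $M_h\le4\cdot2^{h/2}$.

Suppose the leaves $v,v'$ have their last common ancestor at height $l$. By \eqref{eq:model}, $\sigma_0(R(v)-R(v'))$ is a combination of $2M_l$ independent noise letters with nonzero coefficients. It vanishes with probability
\[
\frac1q+\Big(1-\frac1q\Big)\lam^{2M_l}.
\]
For different $l$, these probabilities differ by at least $\frac12(1-\lam^2)\lam^{8\cdot2^{h/2}}$.

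The positions split into $k/2^h$ blocks that never interact, and each block supplies an independent copy of this test. By Hoeffding's inequality, $k\ge\exp(C2^{h/2})$ suffices to determine $l$ for all pairs of leaves with probability at least $1-1/n$. These heights determine $T$.
\end{proof}

\end{document}
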